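# Single-Batch Aggregation Competes with Every Valid Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-batch (SB) aggregation merges $K$ permutation p-values and calibrates the result on the same $B$ random transformations. Schrab, Shah, Gretton and Kim proved that its critical value exceeds every deterministic threshold that is valid under arbitrary dependence. We extend the comparison to every threshold $c$ that is valid, at a slightly smaller level, under the dependence actually present. For Lipschitz merging functions, the SB critical value falls short of $c$ by $O(B^{-1/2})$ with high probability, uniformly in $K$ and in the dependence. For minimum merging, the shortfall is also at most of order $\sqrt{c/B}+\sqrt{\log K}/B$. We find the corresponding rate for a class containing order statistics, the mean and Simes' rule. The terms involving $K$ disappear if $c$ remains valid with somewhat fewer transformations. Matching lower bounds apply to every test that is valid under exchangeability. The guarantees extend to two-batch aggregation and conformal prediction.

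## 1 Introduction

A test that merges several p-values needs a critical value, and the best one depends on their joint distribution. Critical values that protect against all joint distributions can be very small. For the mean of $K$ p-values, the worst-case threshold at level $\alpha$ is $\alpha/2$, while the threshold under independence tends to $1/2$ as $K$ grows.

SB aggregation learns the critical value from randomly transformed copies of the data. The main theorem of Schrab, Shah, Gretton and Kim [14, Theorem 2] states that the learned value always exceeds the worst-case threshold. This shows that the method loses nothing, but it does not say how much the method gains. In the example above, it certifies only $\alpha/2$.

In this work, we compare SB aggregation with an oracle that knows the joint permutation distribution of the statistics and uses it to calibrate the same merged statistic. We bound the shortfall of the SB threshold in finite samples, with no assumption on that distribution, and determine its order. Approximating all $K$ marginal distributions by a union bound would cost $\sqrt{\log(K)/B}$. The true cost of calibration is smaller, and is at most of order $B^{-1/2}$ however large $K$ is.

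### 1.1 Contributions

The rates below treat the level and the failure probability as fixed. The class of *regular* merging functions is defined in Section 2.3.

- We prove that the SB threshold exceeds any threshold $c$ that is valid at a slightly reduced level under the actual dependence, up to the following shortfall (Theorems 1 and 2, Corollary 1).

| Merging function | $c$ is valid with | Order of the shortfall |
|---|---|---|
| Lipschitz in the sup norm | $B$ transformations | $B^{-1/2}$ |
| Minimum | $B$ transformations | $\sqrt{c/B}+\sqrt{\log K}/B$ |
| Regular | $B$ transformations | $\sqrt{c/B}+\dfrac{\log K}{B\log(e+\log K/\sqrt{Bc})}$ |
| Regular | about $B/2$ to $B$ transformations | $\sqrt{c/B}$ |

- We prove matching lower bounds for all tests that are valid under exchangeability (Theorem 3).
- We obtain the same guarantees for two-batch aggregation and for merged conformal sets (Section 5).

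### 1.2 Related work

**Worst-case calibration.** Merging under arbitrary dependence is studied in [13, 17, 18]. SB aggregation descends from the Westfall–Young method [19] and nonparametric combination [12]. The closest result to ours is [14, Theorem 2]. A comparison with Bonferroni's correction for conformal minimum merging appears in [16].

**Asymptotic adaptation.** Meinshausen, Maathuis and Bühlmann [11] show that the full-group Westfall–Young threshold approaches an oracle threshold under block independence and sparsity. Guo and Shah [6] obtain asymptotically tight aggregation by subsampling. Proposition 3 of [14] proves convergence of the SB threshold, assuming that two merged values converge to an independent pair. These results are asymptotic and concern a population null distribution. Our oracle is defined conditionally on the orbit of the data. For a single statistic, the effect of finite $B$ is studied in [3, 4, 8]. High-dimensional empirical copulas are studied in [2], through their margins of fixed dimension.

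**Couplings and concentration.** Our main tool, Lemma S.1, follows Marton's sequential coupling approach [9, 10] to concentration in product spaces [15]; see [5] for point-process versions. Step 3 of its proof is her entropy bound. We combine that approach with rejection sampling, in the spirit of sprinkling and of the coupling in [7], which embeds an adaptive sequence in a larger i.i.d. sample. Here the inclusion goes the other way: a smaller i.i.d. sample is almost embedded in a conditioned one.

### 1.3 Organization

Section 2 defines the procedure and the oracle. Section 3 gives the dominance results, Section 4 the lower bounds, and Section 5 the extensions. Section 6 discusses limitations. The supplementary material contains the proofs.

### 1.4 Notation

We write $[m]=\{1,\dots,m\}$, and $n=B+1$ is the number of rows of the transformed array. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the vector of ones. We fix $\alpha\in(0,1)$ and $\delta\in(0,1/2)$, and set
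$$\ell=\log\frac4\delta,\qquad \Lambda=\log\frac{4K}{\alpha\delta},\qquad \alpha^-=(1-2\delta)\alpha-\sqrt{\frac{5\alpha\ell}{n}}.$$

## 2 Setup and existing guarantees

### 2.1 Single-batch aggregation

A finite group $\mathcal G$ acts on the data $\mathbf X$. The null hypothesis says that the law of $\mathbf X$ is invariant under this action. Let $g_0$ be the identity, and let $g_1,\dots,g_B$ be i.i.d. uniform on $\mathcal G$ and independent of $\mathbf X$. For a vector $T=(T^1,\dots,T^K)$ of statistics and a merging function $f:[0,1]^K\to\mathbb R$, define
$$T_b=T(g_b\mathbf X),\qquad p_b^k=\frac1n\sum_{i=0}^B\mathbb 1(T_i^k\ge T_b^k),\qquad f_b=f(p_b^1,\dots,p_b^K).$$
The SB threshold $\hat u$ is the $(\lfloor\alpha n\rfloor+1)$-th smallest of $f_0,\dots,f_B$. The test rejects when $f_0<\hat u$ and has level $\alpha$. For any $c'$,
$$c'<\hat u\quad\Longleftrightarrow\quad \#\{b:f_b\le c'\}\le\alpha n.\tag{1}$$

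Theorem 2 of [14] states that $c<\hat u$ always holds if $\mathbb P(f(U)\le c)\le\alpha$ for *every* random vector $U$ with super-uniform coordinates.

### 2.2 Calibration under the actual dependence

Unless stated otherwise, we condition on $\mathbf X=x$. Let $\nu$ be the law of $T(gx)$ for uniform $g$. It depends only on the orbit of $x$. For rows $z=(z_1,\dots,z_m)$ in $\mathbb R^K$, define the rank vector $R_i(z)\in[m]^K$ by
$$R_i^k(z)=\#\{j:z_j^k\ge z_i^k\}.$$
With $Z_1,Z_2,\dots$ i.i.d. from $\nu$, put
$$\operatorname{size}_m(c)=\mathbb P\bigl(f(R_1(Z_1,\dots,Z_m)/m)\le c\bigr).$$

Under the null and given the orbit, the rows $T_b$ are i.i.d. from $\nu$. Thus $\operatorname{size}_n(c)$ is the conditional type I error of the test that rejects when $f_0\le c$. The uniform law on an orbit is itself a null law. Consequently, this test has level $a$ for the invariance hypothesis exactly when $\operatorname{size}_n(c)\le a$ on every orbit.

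Worst-case thresholds satisfy this condition. So do thresholds derived from independence or from a copula model, whenever they are valid for the statistics at hand. We also allow $c$ to depend on $x$, so it may be chosen with full knowledge of $\nu$.

### 2.3 Merging functions

Let $\omega_f(t)=\sup\{|f(u)-f(v)|:\|u-v\|_\infty\le t\}$. Arguments of $f$ larger than one are truncated at one.

**Definition 1.** A merging function is *regular* if it is nonnegative, nondecreasing, and satisfies $f(\beta u+t\mathbf 1)\le\beta f(u)+t$ for all $\beta\ge1$ and $t\ge0$.

Regular functions have $\omega_f(t)\le t$. They include order statistics, weighted power means with exponent at least one, and minima and maxima of regular functions. Weighted Bonferroni and the Simes–Hommel statistic $\min_k u_{(k)}/k$ are also regular, up to a constant factor that does not change the SB test.

## 3 Power dominance over oracle calibration

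### 3.1 Thresholds valid with the same number of transformations

The main result replaces validity under all joint laws by validity under $\nu$ alone.

**Theorem 1.** *Suppose that $\operatorname{size}_n(c)\le\alpha^-$. Then*
$$\mathbb P(\hat u>c-\Delta)\ge1-\delta$$
*in each of the following cases.*

*(i) The function $f$ is arbitrary, and $\Delta=\omega_f\bigl(6\sqrt{\ell/n}\bigr)$.*

*(ii) The function $f$ is regular, $c\in(0,1]$, and*
$$\Delta=66\sqrt{\frac{c\ell}{n}}+\frac{25\,\Lambda}{n\log\bigl(e+\Lambda/\sqrt{nc\ell}\bigr)}.$$

*(iii) The function $f$ is the minimum, $c\in(0,1]$, and*
$$\Delta=25\sqrt{\frac{c\ell}{n}}+\frac{50\sqrt{\ell\Lambda}}{n}.$$

*Consequently, under any law of $\mathbf X$ for which the hypothesis holds almost surely, the unconditional type II error satisfies*
$$\mathbb P(f_0\ge\hat u)\le\mathbb P(f_0>c-\Delta)+\delta.$$

The procedure itself is unchanged: it uses neither $c$ nor $\delta$, and it keeps the guarantee of [14]. For a regular $f$, taking $\delta=1/n$ makes both $\alpha-\alpha^-$ and the shortfall $O(\sqrt{\log n/n})$, with no restriction on $K$. Parts (ii) and (iii) matter when $c$ is small. For instance, if the oracle threshold for the minimum is $\alpha/K_{\rm eff}$, then order $K_{\rm eff}\sqrt{\log K}$ transformations suffice to attain any fixed fraction of it below one, for fixed $\alpha$ and $\delta$.

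Some reduction of the level is necessary. Take $K=1$, $f(u)=u$, and a binary statistic that equals one with probability $a\le\alpha<1/2$. Then $\operatorname{size}_n(1/2)\le a$. If more than $\alpha n$ rows equal one, however, $\hat u$ is their proportion, which is close to $a$. This event has probability bounded away from zero when $\alpha-a=O(n^{-1/2})$.

### 3.2 Thresholds valid with fewer transformations

Many thresholds are valid for every number of transformations, as worst-case thresholds are. For these, the dependence on $K$ disappears at all scales of $c$.

**Theorem 2.** *Let $f$ be nondecreasing, let $1\le m<n$, and put $\varepsilon=1-m/n$. Suppose that $\operatorname{size}_m(c)\le\alpha^-$. With probability at least $1-\delta$, at most $\alpha n$ rows $b$ satisfy*
$$f\left(\frac{1}{1-\varepsilon}\Bigl(p_b+\frac{8\ell}{\varepsilon n}\mathbf 1\Bigr)\right)\le c.\tag{2}$$

The additive correction is $8\ell/\varepsilon$ ranks, a number that depends on neither $n$ nor $K$. Optimizing over $\varepsilon$ gives the following bound.

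**Corollary 1.** *Let $f$ be regular and $c\in(0,1]$. If $\operatorname{size}_m(c)\le\alpha^-$ for all integers $m\in[n/2,n)$, then with probability at least $1-\delta$,*
$$\hat u>c-6\sqrt{c\ell/n}.$$

**Example 1.** Let $f$ be the mean and $\alpha^->0$. Suppose that under $\nu$ the statistics form $K_0$ independent blocks of equal size, with arbitrary dependence within blocks. For every $m$, the block averages of the p-values are independent, lie in $[0,1]$, and have expectation at least $1/2$. Hoeffding's inequality and Corollary 1 give, with probability at least $1-\delta$,
$$\hat u>\frac12-\sqrt{\frac{\log(1/\alpha^-)}{2K_0}}-\sqrt{\frac{18\ell}{n}}.$$
The procedure does not need to know the blocks. The worst-case comparison gives $\hat u>\alpha/2$.

Both theorems rest on one argument. Suppose that, with probability at least $\delta$, too many rows lie well inside the oracle's rejection region. We condition on this event and thin the array so that it becomes a slightly smaller i.i.d. sample, after inserting a few rows. Each inserted row raises every rank by at most one, in all columns at once. Too many rows therefore remain in the rejection region, which contradicts the validity of the oracle.

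## 4 Lower bounds

Call a possibly randomized test based on $(T_0,\dots,T_B)$ *exchangeably valid* if it has level $\alpha$ under every exchangeable law of the rows. This includes the SB test with any merging function and any exchangeable tie-breaking rule. Define
$$\Delta_{\min}(\lambda)=\min\left\{c,\ \frac1{\sqrt n},\ \sqrt{\frac cn}+\frac{\sqrt\lambda}{n}\right\},$$
$$\Delta_{\rm reg}(\lambda)=\min\left\{c,\ \frac1{\sqrt n},\ \sqrt{\frac cn}+\frac{\lambda}{n\log(e+\lambda/\sqrt{nc})}\right\}.$$
For $K\ge2$, Theorem 1 and the bound $\hat u\ge0$ give shortfalls of order $\Delta_{\min}(\log K)$ and $\Delta_{\rm reg}(\log K)$, with constants depending on $\alpha$ and $\delta$.

**Theorem 3.** *For every $\alpha\in(0,1/4]$ there is $\kappa>0$ with the following property. Let $c\le\kappa$ and $c\min(n,K)\ge1/\kappa$, and put $\lambda=\log(Kc)$. In each case below there are a finite group action, $K$ statistics and a merging function $f$ with $\operatorname{size}_n(c)\le0.6\alpha$ at every data point, such that every exchangeably valid test satisfies, for some $x$,*
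$$\mathbb P\bigl(f_0\le c-\kappa\Delta\ \text{ and the test does not reject}\mid\mathbf X=x\bigr)\ge\frac1{500}.$$

*(a) The function $f$ is the minimum, $\Delta=\sqrt{c/n}$, and moreover $\operatorname{size}_m(c)\le0.6\alpha$ for all $m\in[n/2,n]$.*

*(b) The function $f$ is the minimum and $\Delta=\Delta_{\min}(\lambda)$.*

*(c) The function $f$ is regular and $\Delta=\Delta_{\rm reg}(\lambda)$.*

For the SB test, the displayed event implies $\hat u\le c-\kappa\Delta$. Fix $\delta<1/500$, so that $\alpha^-\ge0.6\alpha$ for large $n$. Part (a) then shows that Corollary 1 has the optimal order.

If $c\ge K^{-1/2}$, then $\lambda$ is within a factor two of $\log K$, and parts (b) and (c) match Theorem 1 jointly in $n$, $K$ and $c$. Any fixed exponent below one could replace $1/2$. A restriction of this kind is needed, because the minimum has no shortfall when $c\le\alpha/K$, by [14].

## 5 Two-batch aggregation and conformal prediction

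**Two-batch aggregation.** The two-batch (TB) procedure of [14] draws $B$ further independent uniform transformations, giving reference rows $\tilde T_1,\dots,\tilde T_B$. It replaces $p_b^k$ by
$$\tilde p_b^k=\frac1n\Bigl(1+\sum_{i=1}^B\mathbb 1(\tilde T_i^k\ge T_b^k)\Bigr).$$
The deterministic argument of [14] does not apply to these p-values. That paper shows instead that the SB and TB thresholds become close as $B\to\infty$, for fixed $K$ and continuous $f$. Our argument applies directly.

**Proposition 1.** *Theorems 1 and 2 and Corollary 1 hold for TB aggregation, with failure probability $2\delta$ in place of $\delta$ and all other quantities unchanged.*

**Conformal prediction.** The proofs allow any law $\nu$ on $\mathbb R^K$, and the SB bounds hold simultaneously for all values of row $0$. Let rows $1,\dots,B$ be i.i.d. calibration score vectors, and let row $0$ be the score vector of a candidate label $y$, with conformal p-values $p(y)$. Suppose that the set $\{y:f(p(y))>c\}$ has marginal coverage at least $1-\alpha^-$ under the true distribution. Then, with probability at least $1-\delta$ over the calibration sample, the SB prediction set is contained in $\{y:f(p(y))>c-\Delta\}$ at every test point, with $\Delta$ as in Theorem 1.

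## 6 Discussion

SB aggregation recovers the threshold of an oracle that knows the dependence, up to a shortfall whose order no exchangeably valid test can improve. The stronger benchmark has a price. Theorem 2 of [14] is exact and allows arbitrary transformations, whereas our bounds allow a failure probability and use i.i.d. transformations. Sampling without replacement would need a different coupling.

The constants are not optimized, and we do not claim optimal dependence on $\alpha$ or $\delta$. The lower bounds concern reproducing the oracle's rejections, which is the notion of dominance in [14]. They do not exclude a test that misses some of these rejections and recovers its average power elsewhere.

# Supplementary material

## A Technical lemmas and auxiliary tools

We use the standard Chernoff bounds [1, Chapter 2]. If $\xi$ is binomial with mean $\mu$, then for real $\theta$ and $t\ge\mu$,
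$$\mathbb Ee^{\theta\xi}\le e^{\mu(e^\theta-1)},\qquad \mathbb P(\xi\le\mu/2)\le e^{-\mu/8},\qquad \mathbb P(\xi\ge t)\le\min\bigl\{(e\mu/t)^t,\ e^{-(t-\mu)^2/(2t)}\bigr\}.\tag{3}$$
In this section, $\nu$ is any probability law on $\mathbb R^K$.

### A.1 An i.i.d. sample inside a conditioned sample

**Lemma S.1.** *Suppose that $\nu^n(\mathcal A)\ge\delta$. Let $d$ be an integer with $7\ell<d<n$, and put $m=n-d$. On a suitable probability space there are a sequence $Y\in\mathcal A$, a sample $Z\sim\nu^m$, an event $\mathcal E$ of probability at least $1-\delta/2$, and a set $I\subseteq[n]$ that is empty outside $\mathcal E$, with the following properties.*

*(a) On $\mathcal E$, the rows $(Y_i)_{i\in I}$ form a subsequence of $Z$, and $|I|\ge m-7\ell n/d$.*

*(b) For every set $S=S(Y)\subseteq[n]$ of fixed size $t$,*
$$\mathbb E|S\cap I|\ge\frac mn\Bigl[(1-\delta)t-\bigl(\sqrt{2\log(1/\delta)}+1\bigr)\sqrt t\Bigr].$$

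*Proof.* **Step 1: Thinning.** Put $\rho=1-d/(2n)\in(1/2,1)$. Draw $Y$ from $\nu^n$ conditioned on $\mathcal A$. Given its predecessors, $Y_i$ has $\nu$-density
$$h_i(z)=\frac{\nu^n(\mathcal A\mid Y_1,\dots,Y_{i-1},z)}{\nu^n(\mathcal A\mid Y_1,\dots,Y_{i-1})}.$$
These densities telescope:
$$\prod_{i=1}^nh_i(Y_i)=\frac1{\nu^n(\mathcal A)}\le\frac1\delta.\tag{4}$$
Let $e_i=\int(\rho-h_i)_+\,d\nu$. Treat each index $i$ as follows, using new randomness independent of $Y$.

- With probability $\min\{1,\rho/h_i(Y_i)\}$, call $i$ *kept* and set $Z_i'=Y_i$.
- If $i$ is not kept, then with probability $e_i/(1-\rho+e_i)$ call it *fresh* and draw $Z_i'$ from the density $(\rho-h_i)_+/e_i$.
- Otherwise set $Z_i'=*$, a blank symbol.

Let $\mathcal F_i$ be generated by $Y_1,\dots,Y_i$ and the randomness used at these indices. Given $\mathcal F_{i-1}$, keeping contributes the subdensity $\min(h_i,\rho)$ to the law of $Z'_i$. Its mass is $\rho-e_i$. Hence $i$ is fresh with probability $e_i$, and this contributes $(\rho-h_i)_+$.

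The two subdensities sum to $\rho$. Thus the $Z_i'$ are i.i.d.: each is blank with probability $1-\rho$ and otherwise has law $\nu$. Write $I_0$ and $F$ for the sets of kept and fresh indices.

**Step 2: Few indices are fresh.** The identity
$$\rho(1-\sqrt h)^2-(1-\rho)(\rho-h)=(\sqrt h-\rho)^2$$
gives
$$\int\sqrt{h_i}\,d\nu=1-\frac12\int(1-\sqrt{h_i})^2d\nu\le1-\frac{1-\rho}{2\rho}\,e_i.$$
Put $\zeta=(1-\rho)/2=d/(4n)$. A fresh index was not kept, so it has $h_i(Y_i)>\rho$. Therefore
$$\mathbb E\bigl[(1+\zeta)^{\mathbb 1(i\in F)}h_i(Y_i)^{-1/2}\mid\mathcal F_{i-1}\bigr]\le\int\sqrt{h_i}\,d\nu+\frac{\zeta e_i}{\sqrt\rho}\le1.$$
Iterating and using (4) yields $\mathbb E(1+\zeta)^{|F|}\le\delta^{-1/2}$. Since $(1+\zeta)^{n/d}\ge5/4$ and $7\log(5/4)>3/2$,
$$\mathbb P(|F|>7\ell n/d)\le\delta^{-1/2}e^{-3\ell/2}=\delta/8.\tag{5}$$

**Step 3: Most indices of $S$ are kept.** For $h>0$ we have $(h-1)_+^2/h\le2(h\log h-h+1)$. Integrating against $\nu$ and using (4),
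$$\sum_{i=1}^n\mathbb E\bigl(1-1/h_i(Y_i)\bigr)_+^2\le2\sum_{i=1}^n\mathbb E\log h_i(Y_i)\le2\log(1/\delta).$$
Given $Y$, index $i$ is kept with probability at least $\rho[1-(1-1/h_i(Y_i))_+]$. By Cauchy–Schwarz,
$$\mathbb E|S\cap I_0|\ge\rho\bigl(t-\sqrt{2t\log(1/\delta)}\bigr).\tag{6}$$

**Step 4: Fixing the sample size.** The number $M=|I_0\cup F|$ of nonblank entries is $\operatorname{Bin}(n,\rho)$. If $M\ge m$, choose a uniform $m$-subset $H$ of $I_0\cup F$ and let $Z=(Z_i')_{i\in H}$. Otherwise draw $Z\sim\nu^m$ independently. Given the pattern of blanks, the nonblank entries are i.i.d. from $\nu$, so $Z\sim\nu^m$.

Let $\mathcal E=\{M\ge m,\ |F|\le7\ell n/d\}$, and set $I=I_0\cap H$ on $\mathcal E$. This gives (a). Since $n-M$ is binomial with mean $d/2$,
$$\mathbb P(M<m)\le2^{-d}\,\mathbb E2^{n-M}\le(\sqrt e/2)^d\le e^{-\ell}=\delta/4.$$
Together with (5), this shows that $\mathbb P(\mathcal E^c)\le\delta/2$.

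Finally, use $\rho n/M\ge1-(M-\rho n)_+/(\rho n)$ and $\mathbb E(M-\rho n)_+\le\sqrt n/4$ to obtain
$$\mathbb E|S\cap I|=\mathbb E\Bigl[\frac mM|S\cap I_0|\mathbb 1_{\mathcal E}\Bigr]\ge\frac m{\rho n}\Bigl[\mathbb E|S\cap I_0|-\frac{\delta t}2-\frac t{4\rho\sqrt n}\Bigr].$$
Now (b) follows from (6), $\rho\ge1/2$ and $t\le n$. ∎

### A.2 From one rank vector to the whole array

**Lemma S.2.** *Let $1\le d<n$ be an integer, $m=n-d$ and $s=8\ell n/d$. Suppose that $L\subseteq[m]^K$ satisfies*
$$a:=\mathbb P\bigl(R_1(Z_1,\dots,Z_m)\in L\bigr)\le\alpha^-+\delta\alpha.$$
*Call $v\in[n]^K$ **deep** if $L$ contains every $w\in[m]^K$ with $v-(d+s)\mathbf 1\le w\le v+s\mathbf 1$.*

*With probability at least $1-\delta$, for every value of row $0$, at most $\alpha n$ of the vectors $np_b$ are deep. The same holds for the vectors $n\tilde p_b$ with probability at least $1-2\delta$.*

*Proof.* Since $a\ge0$, the hypothesis implies $\alpha n\ge5\ell>10$. Put $t=\lfloor\alpha n\rfloor$ and $s_0=7\ell n/d\le s-1$. If $d\le7\ell$, then $s\ge n$, and the existence of a deep vector would force $L=[m]^K$ and $a=1$. We may therefore assume that $d>7\ell$.

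**Single batch.** Let $D$ be the set of vectors that are deep with $s_0$ in place of $s$, and let
$$\mathcal A=\{y:R_i(y)\in D\text{ for at least }t\text{ indices }i\in[n]\}.$$
Suppose that $\nu^n(\mathcal A)\ge\delta$. Apply Lemma S.1, with $S(Y)$ the first $t$ such indices. On $\mathcal E$, the sample $Z$ arises from $Y$ by deleting at most $d+s_0$ rows and inserting at most $s_0$. For $i\in S\cap I$, the rank vector of $Y_i$ within $Z$ therefore lies in $L$.

The expected number of rows of $Z$ with rank vector in $L$ is $am$. Hence
$$an\ge(1-\delta)t-\bigl(\sqrt{2\log(1/\delta)}+1\bigr)\sqrt t>(1-\delta)\alpha n-\bigl(\sqrt{2\log(1/\delta)}+2\bigr)\sqrt{\alpha n}.$$
Cauchy–Schwarz gives $\sqrt{2\log(1/\delta)}+2\le\sqrt{(2+4/\log4)\ell}\le\sqrt{5\ell}$, which contradicts the hypothesis. Thus $\nu^n(\mathcal A)<\delta$.

Now replace row $0$ of the actual array by an independent draw from $\nu$. Each rank in every other row changes by at most one, so deep vectors move into $D$. With probability at least $1-\delta$ the new array lies outside $\mathcal A$. In that case at most $t-1$ of the rows $1,\dots,B$ were deep, whatever row $0$ was. Counting row $0$ gives at most $t$.

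**Two batches.** Put $a'=\alpha-\sqrt{5\alpha\ell/n}>0$, so that $a\le(1-\delta)a'$. For a sequence $y$ of $n$ rows, define
$$\pi(y)=\nu\{z:R_1(z,y_1,\dots,y_B)\text{ is deep}\}.$$
Suppose that $\nu^n(\pi>a')\ge\delta$. Apply Lemma S.1 to this event, and draw $Z_0\sim\nu$ independently. On $\mathcal E$, the rows $Z_2,\dots,Z_m$ arise from $Y_1,\dots,Y_B$ by at most $d+s$ deletions and $s$ insertions. Therefore
$$a=\mathbb P\bigl(R_1(Z_0,Z_2,\dots,Z_m)\in L\bigr)\ge\mathbb E[\pi(Y)\mathbb 1_{\mathcal E}]\ge(1-\delta/2)a',$$
a contradiction.

With probability at least $1-\delta$, the reference batch thus has $\pi\le a'$. Given such a batch, the number of deep vectors among $n\tilde p_1,\dots,n\tilde p_B$ is binomial with mean at most $na'$. Since
$$t-na'\ge\sqrt{5\alpha n\ell}-1\ge\sqrt{2t\ell},$$
this number reaches $t$ with probability at most $e^{-\ell}\le\delta$, by (3). Counting row $0$ completes the proof. ∎

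## B Proofs of the results in the main text

In each upper bound, we choose $d$ and $L$ and check that the relevant rows are deep. Lemma S.2 and (1) then give the conclusion. Throughout Sections B.1 and B.2, $m=n-d$ and $s=8\ell n/d$.

### B.1 Proof of Theorem 1

Write $V=R_1(Z_1,\dots,Z_n)$, $W=R_1(Z_1,\dots,Z_m)$ and $U^k=\nu\{z:z^k\ge Z_1^k\}$. Given $Z_1$, the variable $W^k$ has law $1+\operatorname{Bin}(m-1,U^k)$, which stochastically dominates $\operatorname{Bin}(m,U^k)$. Given $Z_1,\dots,Z_m$, the increment $V^k-W^k$ has law $\operatorname{Bin}(d,U^k)$.

**Part (i).** Put $\eta=6\sqrt{\ell/n}$. If $\eta\ge1$, a row with $f_b\le c-\omega_f(\eta)$ would force $f\le c$ everywhere, contrary to the size bound.

Otherwise $n>36\ell>72$. Take $d=\lceil\sqrt{8\ell n}\rceil\le n/2$, so that $d+s\le2\sqrt{8\ell n}+1\le\eta n$. Let
$$L=\{w:f(v/n)\le c\text{ for all }v\in[n]^K\text{ with }w\le v\le w+d\mathbf 1\}.$$
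Since $W\le V\le W+d\mathbf 1$, we have $a\le\operatorname{size}_n(c)$. Checking that $np_b$ is deep involves only vectors $v$ with $\|v-np_b\|_\infty\le d+s$. Every row with $f_b\le c-\omega_f(\eta)$ is therefore deep.

**Part (ii).** Put $\theta=\log(e+\Lambda/\sqrt{nc\ell})\ge1$ and $\eta=\sqrt{e^\theta c\ell/n}$. Since $e^{\theta/2}\le e^\theta/\theta$, we have $\eta\le e\sqrt{c\ell/n}+\Lambda/(\theta n)$. It thus suffices to prove the bound with $\Delta=24\eta+\Lambda/(\theta n)$. As $\hat u\ge0$, we may assume that $24\eta\le c$.

Take $d=\lceil2\ell/\eta\rceil\le4\ell/\eta$ and $\gamma=4e^\theta d/n$. Then
$$\gamma\le16\eta/c<1,\qquad d\le n/2,\qquad s/n\le4\eta.$$
Also $de^\theta\le m\gamma/2\le m(1-e^{-\theta\gamma})$. By (3),
$$\mathbb E\bigl[e^{\theta(V^k-W^k)-\theta\gamma W^k}\mid Z_1\bigr]\le\exp\bigl\{U^k\bigl[d(e^\theta-1)-m(1-e^{-\theta\gamma})\bigr]\bigr\}\le1.$$
Hence $V\le(1+\gamma)W+(\Lambda/\theta)\mathbf 1$ except with probability at most $Ke^{-\Lambda}=\alpha\delta/4$. By regularity, the set
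$$L=\{w:(1+\gamma)f(w/n)+\Lambda/(\theta n)\le c\}$$
has $a\le\operatorname{size}_n(c)+\alpha\delta/4$.

If $f_b\le c-\Delta$ and $w\le np_b+s\mathbf 1$, then
$$(1+\gamma)f(w/n)\le(1+\gamma)(f_b+4\eta)\le f_b+\gamma c+8\eta\le f_b+24\eta.$$
So $w\in L$, and the row is deep.

**Part (iii).** Put $r=nc$ and $\eta=\sqrt{\ell(r+4\Lambda)}\ge2\ell$. It suffices to prove the bound with $\Delta=25\eta/n$, and we may assume that $25\eta\le r$. Take $d=\lceil n\ell/\eta\rceil\le2n\ell/\eta$. Since $\ell/\eta=\eta/(r+4\Lambda)\le1/25$, we have $d\le n/2$. Also $s\le8\eta$. Let
$$L=\{w:\min\nolimits_kw^k\le r-17\eta\}.$$
Every row with $nf_b\le r-25\eta$ is deep, so it remains to bound $a$.

Let $\mathcal B$ be the event that some $k$ has $W^k\le r$ and $mU^k>2(r+4\Lambda)$. By (3), $\mathbb P(\mathcal B)\le Ke^{-\Lambda}=\alpha\delta/4$. Condition on $Z_1,\dots,Z_m$ in $\{W\in L\}\setminus\mathcal B$, and choose a coordinate $k$ that minimizes $W^k$. Its increment $V^k-W^k$ has mean at most $2(d/m)(r+4\Lambda)\le8\eta$. It exceeds $17\eta$ with probability at most
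$$e^{8(e-1)\eta-17\eta}\le e^{-\ell}=\delta/4.$$
Therefore $\operatorname{size}_n(c)\ge(1-\delta/4)(a-\alpha\delta/4)$, which gives $a\le\alpha^-+\delta\alpha$.

The type II error bound follows by integrating over $\mathbf X$, since $f_0\ge\hat u>c-\Delta$ implies $f_0>c-\Delta$. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

For Theorem 2, take $d=\varepsilon n$ and $L=\{w:f(w/m)\le c\}$. Then $a=\operatorname{size}_m(c)$. Inequality (2) says that $f((np_b+s\mathbf 1)/m)\le c$, which makes $np_b$ deep by monotonicity.

For the corollary, we may assume that $nc\ge36\ell$, since otherwise the claimed lower bound is negative. Then $d=\lceil\sqrt{8\ell n/c}\rceil\le n/2$. By regularity, (2) holds whenever $f_b\le c-cd/n-8\ell/d$. Finally,
$$\frac{cd}n+\frac{8\ell}d\le2\sqrt{\frac{8c\ell}n}+\frac cn\le6\sqrt{\frac{c\ell}n}.\qquad∎$$

### B.3 Proof of Theorem 3

Put $r=nc$. By choosing $\kappa$ small, we may assume that $r$, $Kc$ and $1/c$ exceed any given constant depending on $\alpha$. We construct about $2\alpha n$ rows whose merged values move together. Usually they lie above $c$, but with constant probability they lie well below it.

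**Step 1: A common construction.** The construction has the following parameters:

- positive integers $A,G,\mu$ with $r/2\le A\le\alpha n/100$ and $10^{-8}r\le\mu\le r$;
- a family $\mathcal S$ of subsets of $[G]$;
- a function $\varphi:[0,\infty)^{\mathcal S}\to[0,\infty)$ that is nondecreasing, positively homogeneous and 1-Lipschitz in the sup norm, with $\varphi(\mathbf 1)=1$.

Put $J=\lceil2\alpha n/\mu\rceil$. Each row receives a random label. There are $G$ *atoms*, identified with $[G]$, each of probability $A/(Gn)$. There are $J$ *cells*, each of probability $\mu/n$; their total probability lies in $[2\alpha,2.1\alpha]$. One further label takes the remaining probability.

These probabilities are rational. We can therefore realize them by labelling the elements of a cyclic group acting on itself. Take $\mathbf X$ uniform on the group, so that the $n$ row labels are i.i.d.

For $j\in[J]$ and $S\in\mathcal S$, let $T^{j,S}$ be the indicator that the label is cell $j$ or an atom in $S$. Provided that $J|\mathcal S|\le K$, add constant statistics to reach $K$ columns. The merging function
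$$f(u)=\min_{j\in[J]}\varphi\bigl((u_{j,S})_{S\in\mathcal S}\bigr)$$
is regular.

Let $N=(N_1,\dots,N_G)$ count the rows at each atom, with $N(S)=\sum_{i\in S}N_i$ and $|N|=N([G])$. Let $C_j$ count the rows in cell $j$. A row with the last label has $f_b=1$, and a row in cell $j$ has
$$nf_b=\Psi(C_j),\qquad\text{where }\Psi(z)=\varphi\bigl((N(S)+z)_{S\in\mathcal S}\bigr).$$
Put $\tau=100\sqrt\mu$. We will find events $E^+$ and $E^-$ with $\mathbb P(E^+)\ge0.8$ and $\mathbb P(E^-)\ge0.015$ such that, whenever $|z-\mu|\le\tau$,
$$\Psi(z)>r\ \text{ on }E^+,\qquad \Psi(z)\le r-\sqrt A/10\ \text{ on }E^-.\tag{7}$$
They will be subsets of
$$E_0^+=\{|N|\ge A-\sqrt A\},\qquad E_0^-=\{|N|\le A-2\sqrt A\}.$$
Since $|N|\sim\operatorname{Bin}(n,A/n)$ and $A$ is large, the Berry–Esseen theorem gives $\mathbb P(E_0^+)\ge0.83$ and $\mathbb P(E_0^-)\ge0.02$.

**Step 2: Consequences of (7).** Let $H$ count the rows in cells, and let $H'$ count those in cells with $|C_j-\mu|>\tau$. Given that a specified row is in cell $j$, the mean of $(C_j-\mu)^2$ is at most $\mu+1\le2\mu$. Chebyshev's inequality gives $\mathbb EH'\le4.2\cdot10^{-4}\alpha n$. Since $H$ is binomial,
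$$n\operatorname{size}_n(c)\le\mathbb E|N|+\mathbb EH'+\mathbb E\bigl[H\mathbb 1_{(E^+)^c}\bigr]\le(0.01+0.001+0.42)\alpha n+\sqrt n\le0.6\alpha n.$$

Call a row *marked* if it is in a cell and $f_b\le c-\sqrt A/(10n)$. On $E^-$, at least $H-H'$ rows are marked. We have $\mathbb P(H<1.9\alpha n)\le0.001$ and $\mathbb P(H'>0.4\alpha n)\le0.002$. So with probability at least $0.01$ there are at least $1.5\alpha n$ marked rows.

Let $\psi$ be the rejection probability of an exchangeably valid test, as a function of the array. Let $\psi_b$ be its average over the reorderings that put row $b$ in position $0$. A uniform reordering of a fixed array is exchangeable, so $\sum_b\psi_b\le\alpha n$ for every array. By exchangeability,
$$\mathbb E\bigl[\mathbb 1(\text{row $0$ is marked})(1-\psi)\bigr]=\frac1n\,\mathbb E\sum_{b\text{ marked}}(1-\psi_b)\ge0.01\cdot0.5\alpha.$$
Row $0$ is in a cell with probability at most $2.1\alpha$. Hence, for some $x$,
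$$\mathbb P\Bigl(f_0\le c-\frac{\sqrt A}{10n}\text{ and the test does not reject}\Bigm|\mathbf X=x\Bigr)\ge\frac1{420}.$$
It remains to arrange (7) and $J|\mathcal S|\le K$, with $\sqrt A$ at least a constant multiple of $n\Delta$.

**Step 3: Case (a).** Take $G=1$, $\mathcal S=\{\{1\}\}$ and $\varphi$ the identity. Then $f$ agrees on all p-value vectors with the minimum, and $\Psi(z)=|N|+z$.

Put $\mu=\lfloor10^{-7}r\rfloor$, and let $A$ be the least positive integer with $A-\sqrt A+\mu-\tau>r$. Then $r/2\le A\le2r$ and $2\tau\le\sqrt A/10$. On $E_0^+$ we have $\Psi(z)>r$. On $E_0^-$,
$$\Psi(z)\le r+1-\sqrt A+2\tau\le r-\sqrt A/10.$$
So (7) holds with $E^\pm=E_0^\pm$. Also $J\le10^8/c\le K$.

Now consider $m\in[n/2,n]$ rows. For a row in a cell, $m$ times its merged value stochastically dominates $\operatorname{Bin}(m,(A+\mu)/n)$. The mean of this binomial exceeds $mc$ by at least $(m/n)\sqrt A$, which is at least $0.7$ standard deviations. The Berry–Esseen theorem gives
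$$\operatorname{size}_m(c)\le0.01\alpha+2.1\alpha\cdot0.25\le0.6\alpha.$$

**Step 4: Parameters for cases (b) and (c).** Write $n\Delta=\min\{r,\sqrt n,\sqrt r+\xi\}$, where $\xi=\sqrt\lambda$ in case (b) and $\xi=\lambda/\log(e+\lambda/\sqrt r)$ in case (c). Put
$$A=\lfloor10^{-6}\alpha(n\Delta)^2\rfloor.$$
If $A<10^8r$, then $n\Delta$ is at most a constant multiple of $\sqrt r$, and Step 3 suffices. Assume therefore that $A\ge10^8r$. Then $n\Delta\le2\xi$, and
$$\sqrt A\le\xi/500,\qquad\sqrt A\le r,\qquad A\le\alpha n/100.$$

Take $\mu=\lceil r-\sqrt A/8\rceil\in[r/2,r]$, so that $\tau\le\sqrt A/100$. For (7) it is enough to show that
$$\Psi(z)>\mu+\sqrt A/8\ \text{ on }E^+,\qquad\Psi(z)\le\mu+\tau\ \text{ on }E^-.\tag{8}$$
Since $J\le2/c$, the condition $J|\mathcal S|\le K$ follows from $\log|\mathcal S|\le\lambda/2$.

**Step 5: Case (b).** Take $G=10^4A$. Let $O$ be the number of occupied atoms, and put $Q=|N|-O$. Let $Q_{-i}$ be the value of $Q$ without row $i$. Then $Q-Q_{-i}$ is the indicator that row $i$ shares an atom with another row, an event of probability at most $A^2/(Gn)$. The Efron–Stein inequality [1, Theorem 3.1] gives
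$$\operatorname{Var}Q\le\sum_i\mathbb E(Q-Q_{-i})^2\le10^{-4}A.$$
Set $E^\pm=E_0^\pm\cap\{|Q-\mathbb EQ|\le\sqrt A/4\}$. By Chebyshev's inequality, the intersection removes probability at most $0.0016$.

Put $O_*=\lceil A-\frac74\sqrt A-\mathbb EQ\rceil$. It lies in $[G]$, because $0\le\mathbb EQ\le A^2/G$. Let $\mathcal S$ consist of all subsets of size $G-O_*$, and let $\varphi$ be the minimum. Then $f$ is again the minimum, and $\log|\mathcal S|\le G\le\lambda/25$.

On $E^-$ we have $O\le O_*$. Some $S\in\mathcal S$ is then unoccupied, so $\Psi(z)=z\le\mu+\tau$. On $E^+$, every $S\in\mathcal S$ has $N(S)\ge O-O_*\ge\sqrt A/2-1$. Hence $\Psi(z)\ge\mu-\tau+\sqrt A/2-1$, and (8) follows.

**Step 6: Case (c).** Put $s=\lfloor\sqrt A\rfloor\le r$, $q=r/A\le10^{-8}$ and $G=\lceil s/q^2\rceil$. Let $\mathcal S$ consist of all subsets of size at most $s$. Then $|\mathcal S|\le(eG/s)^s\le(2e/q^2)^s$. Since $q^{-1/2}\le\lambda/\sqrt r$,
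$$\log|\mathcal S|\le6s\log(e+\lambda/\sqrt r)\le\lambda/2.$$

Put $\mu'=\mu+\tau$. Let $\mathcal Y$ be the set of nonnegative integer vectors $y\in\mathbb Z^G$ with $|y|\le A-2\sqrt A$, and define
$$\varphi(v)=\min_{y\in\mathcal Y}\ \max_{S\in\mathcal S}\ \frac{\mu'\,v_S}{y(S)+\mu'}.$$
The coefficients lie in $(0,1]$ and equal one for $S=\varnothing$. Thus $\varphi$ has the properties required in Step 1. On $E^-=E_0^-$, choosing $y=N$ gives $\Psi(z)\le\mu'$.

Let $E^+=E_0^+\cap\{\max_{S\in\mathcal S}N(S)\le3r\}$. Each $N(S)$ is binomial with mean at most $sA/G\le qr$. By (3), the intersection removes probability at most
$$(2e/q^2)^s\,q^{3r}\le(2eq)^r\le0.001.$$

On $E^+$, fix $y\in\mathcal Y$. The integer vector $N-y$ has sum at least $s$. Take $s$ of its positive coordinates, or all of them if there are fewer. This gives a set $S\in\mathcal S$ with $y(S)+s\le N(S)\le3r$. For this set,
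$$\frac{\mu'(N(S)+z)}{y(S)+\mu'}\ge\mu'+\frac{\mu'(s-2\tau)}{3r+\mu'}\ge\mu'+\frac{s-2\tau}7>\mu+\frac{\sqrt A}8.$$
Since $y$ was arbitrary, (8) holds. ∎

### B.4 Proof of Proposition 1

The equivalence (1) also holds for the TB threshold and the merged values $f(\tilde p_b)$. The checks of depth in Sections B.1 and B.2 apply to every vector in $[n]^K$. The same proofs therefore apply, using the two-batch conclusion of Lemma S.2. ∎
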